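# LOWER ITERATION BOUNDS FOR THE NT DIRECTION $I-V$ IN SEMIDEFINITE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pirhaji, Mansouri and Zangiabadi solve semidefinite optimization (SDO) problems by full Nesterov–Todd steps in the direction $D_X+D_S=I-V$. We ask how fast this direction can converge when the barrier parameters, the residual reductions and the step lengths in $(0,1]$ are chosen freely, subject to a bound $\kappa$ on the condition number of $V$. Consider any problem whose primal and dual solutions are unique, nonzero and strictly complementary. For small $\mu$, from most points near the $\mu$-center, a run whose gap and residuals stay $O(\mu)$ needs at least $\log(1/\mu)/(2\log(1+\kappa))-O(1)$ steps to make them $O(\mu^2)$. The leading constant is tight on every such problem as $\kappa\to1$, whereas one step suffices in linear optimization. For suitable starting points arbitrarily close to the standard one, we give a problem of order 2 whose best full-step rate is exactly $(\kappa+1/\kappa)^{-2}$, and one of order 4 whose best rate is $1/4$ with no neighborhood imposed. For the standard starting point we prove a corresponding obstruction for prescribed nondecreasing barrier updates.

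**Mathematics Subject Classification.** 90C51, 90C22.

**Keywords.** Semidefinite optimization, infeasible interior-point method, kernel function, lower bound.

## 1. Introduction

We consider the semidefinite optimization (SDO) problem

$$\min\{C\bullet X:\ A_i\bullet X=b_i,\ i=1,\dots,m,\ X\succeq0\}\tag{P}$$

and its dual

$$\max\Big\{b^Ty:\ \sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\},\tag{D}$$

where $C,A_i\in\mathcal S^n$ and the $A_i$ are linearly independent.

Roos [13] introduced full-step infeasible interior-point methods for linear optimization (LO), and Mansouri and Roos [8] extended them to SDO. Roos [14] later removed the centering steps for LO. Pirhaji, Mansouri and Zangiabadi [12] did so for SDO, using the Nesterov–Todd (NT) scaling [11] and the kernel function $\frac12(t-1)^2$, which Liu and Sun [6] had also used. Their algorithm reduces the barrier parameter by the factor $1-1/(15n)$ per step. It is natural to ask how much a better update rule could gain.

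For the classical NT direction the gain is large. Luo, Sturm and Zhang [7] proved superlinear convergence under strict complementarity, by shrinking the neighborhood. Yamashita and Yabe [16] obtained two-step superlinear convergence, and Sim [15] treated feasibility problems. Higher-order predictors for another direction are studied in [9].

Less is known in the negative direction. Kojima, Shida and Shindoh [5] gave an example which suggests that fast convergence requires the iterates to approach the central path tangentially. This is the closest earlier work, and the importance of off-diagonal errors of order $\sqrt\mu$ is already visible in [5, 7]. Monteiro and Wright [10] excluded superlinear convergence for a class of methods on complementarity problems that lack a strictly complementary solution. Gu and Roos [4] refuted a conjecture that would have improved the bound of [13]. The lower bounds in [2, 3] concern families of LO problems of growing dimension.

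In this paper we prove lower bounds on fixed, strictly complementary problems. They cover adaptive update rules and neighborhoods of any width. Let $\kappa$ bound the condition number of the scaled iterate $V$, and call a problem *regular* if its solutions $X^*,S^*$ are unique, nonzero and strictly complementary.

1. On every regular problem, from most points near the $\mu$-center, reducing the gap and residuals from $O(\mu)$ to $O(\mu^2)$ takes at least $\log(1/\mu)/(2\log(1+\kappa))-O(1)$ steps, provided they stay $O(\mu)$ (Theorem 4.5). The neighborhood of [12] has $\kappa\le3/2$, which allows fewer than $0.8$ decimal digits per step as $\mu\to0$. For feasible runs on matrix least-squares problems, a bound of this kind holds at all accuracies (Theorem 4.1).
2. On every regular problem, $\lceil\log_4(1/\mu)\rceil+1$ steps suffice for small $\mu$ from the neighborhood of [12]. On a regular LO problem one step suffices (Theorem 5.2 and Remark 5.3).
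3. On a problem of order 2, the best full-step rate is exactly $(\kappa+1/\kappa)^{-2}$. On a problem of order 4, it is $1/4$ even if only positive definiteness is required (Theorems 5.4 and 5.5). The starting points are off the central path, but can be arbitrarily close to that of [12].
4. From the exact starting point of [12], prescribed nondecreasing updates with limit above $1-(1+\kappa)^{-2}$ fail to keep the condition number at most $\kappa$ on some regular problem of order 2 (Theorem 6.1).

We know of no earlier bounds of this type. They concern the dependence on the accuracy, not on $n$. Their source is particular to the kernel of [12]: after a shear that makes the NT scaling block diagonal, the barrier parameter disappears from the off-diagonal part of the Newton system.

Section 2 contains definitions and an operator inequality. Section 3 describes the class of methods. Section 4 proves the lower bounds, and Section 5 studies their sharpness. Section 6 treats the standard starting point, and Section 7 concludes.

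Throughout, $\|\cdot\|$ is the Frobenius norm, $\|\cdot\|_2$ is the spectral norm, and $\mathcal L=\{Z\in\mathcal S^n:A_i\bullet Z=0,\ i=1,\dots,m\}$. For a partition $n=p+q$, the blocks of $Z\in\mathcal S^n$ are $Z_{11},Z_{12},Z_{22}$.

## 2. Preliminaries

For $X,S\succ0$, the NT scaling is the unique $P\succ0$ with $PSP=X$. For $\mu>0$ and $D=P^{1/2}$, put

$$V=\tfrac1{\sqrt\mu}D^{-1}XD^{-1}=\tfrac1{\sqrt\mu}DSD,\qquad \delta(X,S;\mu)=\|I-V\|.$$

**Definition 2.1.** Let $l=\lambda_{\min}(XS)^{1/2}$ and $h=\lambda_{\max}(XS)^{1/2}$. The *width* of $(X,S)$ is $h/l$.

The width is the condition number of $V$ and does not depend on $\mu$. If $\delta(X,S;\mu)\le\tau<1$ for some $\mu$, the width is at most $(1+\tau)/(1-\tau)$.

**Definition 2.2.** The problem is *regular* if (P) and (D) have unique optimal solutions $X^*$ and $(y^*,S^*)$, with $X^*S^*=0$, $X^*+S^*\succ0$, $X^*\ne0$ and $S^*\neq0$. We then write $p=\operatorname{rank}X^*$ and $q=\operatorname{rank}S^*$.

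Uniqueness and strict complementarity are generic properties [1]. The following lemma is the main tool of Section 4.

**Lemma 2.3.** *Let $\mathcal R$ be a self-adjoint operator on a Euclidean space, with spectrum in $[1/\kappa,\kappa]$. Let $0<\alpha\le1$, $x=\mathcal Rs$ and $a+\mathcal Rb=-\alpha x$. If $a_0\perp b_0$ and $\|a-a_0\|+\|b-b_0\|\le\omega$, then*

$$\|a_0+b_0\|\le\kappa\,\|x+s+a+b\|+2\kappa^2\omega.$$

*Proof.* Put $\mathcal A=\mathcal R^{-1}+(1-\alpha)I$ and $\mathcal B=\mathcal R+(1-\alpha)I$. Then

$$-\alpha(x+s+a+b)=(I+\mathcal R^{-1})(a+\mathcal Rb)-\alpha(a+b)=\mathcal Aa+\mathcal Bb.$$

The operators $\mathcal A,\mathcal B$ commute, have norm at most $2\kappa$, and satisfy $\mathcal{AB}\succeq I$. For $r>0$, the number $(r+1-\alpha)/(r^{-1}+1-\alpha)$ lies between $1$ and $r^2$. Hence $\mathcal T=(\mathcal B\mathcal A^{-1})^{1/2}$ has spectrum in $[1/\kappa,\kappa]$. Now

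$$\mathcal Aa_0+\mathcal Bb_0=(\mathcal{AB})^{1/2}(\mathcal T^{-1}a_0+\mathcal Tb_0),$$

and $\mathcal T^{-1}a_0\perp\mathcal Tb_0$. Therefore

$$\kappa^{-1}\|a_0+b_0\|\le\|\mathcal Aa_0+\mathcal Bb_0\|\le\|x+s+a+b\|+2\kappa\omega.\qquad\square$$

## 3. Perturbed problems and the class of methods

Fix $\zeta>0$ and an optimal pair with $X^*S^*=0$. For $\nu\in[0,1]$ let

$$X_\nu=(1-\nu)X^*+\nu\zeta I,\qquad S_\nu=(1-\nu)S^*+\nu\zeta I.$$

The linear constraints of the perturbed problems in [12] say that $(X,S)$ belongs to

$$\mathcal M_\nu=(X_\nu+\mathcal L)\times(S_\nu+\mathcal L^\perp).$$

The residuals of such a pair are $\nu$ times those of $(\zeta I,0,\zeta I)$. By orthogonality, it satisfies

$$X\bullet S_\nu+X_\nu\bullet S=X\bullet S+X_\nu\bullet S_\nu.\tag{3.1}$$

### 3.1. Search directions

Let $(X,S)\in\mathcal M_\nu$ be positive definite. Given $\mu\ge0$, $\alpha\in(0,1]$ and $\nu^+\in[0,1]$, define $X^+=X+\Delta X$ and $S^+=S+\Delta S$ by

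$$(X^+,S^+)\in\mathcal M_{\nu^+},\qquad \Delta X+P\Delta SP=\alpha(\sqrt\mu\,P-X).\tag{3.2}$$

This system has a unique solution, since $\mathcal L\cap P\mathcal L^\perp P=\{0\}$. The step is *full* if $\alpha=1$.

For $\mu>0$, put $D_X=D^{-1}\Delta XD^{-1}/\sqrt\mu$ and $D_S=D\Delta SD/\sqrt\mu$. A full step then satisfies $D_X+D_S=I-V$. With $\mu=\nu\zeta^2$ and $\nu^+=(1-\theta)\nu$, this is system (3.13) of [12]. Step 2 of the algorithm in [12] cites a different system, but (3.13) is the one analyzed there. The choice $\mu=0$ gives the NT affine-scaling equation.

System (3.2), the gap and the width are invariant under $X\mapsto GXG^T$, $S\mapsto G^{-T}SG^{-1}$, $P\mapsto GPG^T$, when the data are transformed accordingly. Given a partition $n=p+q$, put

$$P_1=P_{11},\quad \Gamma=P_1^{-1}P_{12},\quad P_2=P_{22}-\Gamma^TP_1\Gamma,\quad G=\begin{pmatrix}I&0\\-\Gamma^T&I\end{pmatrix}.$$

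A prime denotes the image under this shear, so $P'=\operatorname{diag}(P_1,P_2)$. Primal and dual matrices transform by

$$X'_{11}=X_{11},\quad X'_{12}=X_{12}-X_{11}\Gamma,\qquad S'_{22}=S_{22},\quad S'_{12}=S_{12}+\Gamma S_{22}.\tag{3.3}$$

The Schur complements of $X_{11}$ in $X$ and of $S_{22}$ in $S$ are unchanged. Let $\mathcal R$ be the positive definite operator $Z\mapsto P_1ZP_2$ on $\mathbb R^{p\times q}$.

**Lemma 3.1.** *We have*

$$h^{-1}X_{11}\preceq P_1\preceq l^{-1}X_{11},\qquad lS_{22}^{-1}\preceq P_2\preceq hS_{22}^{-1},\tag{3.4}$$

$$X'_{12}=\mathcal RS'_{12},\qquad \Delta X'_{12}+\mathcal R\Delta S'_{12}=-\alpha X'_{12}.\tag{3.5}$$

*For a full step, moreover,*

$$(X^+)'_{22}=\sqrt\mu P_2-P_2\Delta S_{22}P_2,\qquad (S^+)'_{11}=\sqrt\mu P_1^{-1}-P_1^{-1}\Delta X_{11}P_1^{-1}.\tag{3.6}$$

*Proof.* We have $lP\preceq X\preceq hP$ and $lP^{-1}\preceq S\preceq hP^{-1}$. Taking diagonal blocks and using $(P^{-1})_{22}=P_2^{-1}$ gives (3.4). The other identities are blocks of $X'=P'S'P'$ and of the sheared system (3.2). $\square$

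Note that $\mu$ does not occur in (3.5).

### 3.2. Algorithm

**Algorithm: The direction $I-V$ with free parameters**

- **Step 0 (Initialization).** Choose $\nu_0\in[0,1]$ and a positive definite pair $(X^0,S^0)\in\mathcal M_{\nu_0}$. Set $k=0$.
- **Step 1 (Parameters).** Choose $\mu_k\ge0$, $\alpha_k\in(0,1]$ and $\nu_{k+1}\in[0,1]$ by any rule.
- **Step 2 (Update).** Compute $(X^{k+1},S^{k+1})$ from (3.2). If it is not positive definite, declare a breakdown. Otherwise increase $k$ and go to Step 1.

The rule in Step 1 may use complete knowledge of the problem and its solution. A *run* is a sequence of positive definite iterates. We write $\kappa_k$ for the width of $(X^k,S^k)$, and we measure the error by

$$g_k=X^k\bullet S^k+\nu_k.$$

## 4. Analysis of the algorithm

### 4.1. Least-squares problems

We begin with a class on which no approximation is needed. Let $\mathcal U$ be a subspace of $\mathbb R^{p\times q}$ and let $U_0\in\mathcal U^\perp$. The minimization of $\|U\|^2$ over $U_0+\mathcal U$ has the SDO form

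$$\min\{\operatorname{Tr}X_{22}:\ X_{11}=I,\ X_{12}\in U_0+\mathcal U,\ X\succeq0\}.\tag{4.1}$$

The dual constraints are $S_{22}=I$ and $S_{12}\in\mathcal U^\perp$. For a feasible pair,

$$X\bullet S=\|X_{12}+S_{12}\|^2+\operatorname{Tr}(X_{22}-X_{12}^TX_{12})+\operatorname{Tr}(S_{11}-S_{12}S_{12}^T).\tag{4.2}$$

So the problem is regular, with $X^*_{12}=U_0=-S^*_{12}$. If $U_0=0$, then $(I,I)$ is feasible and $X^*+S^*=I$, and the hypotheses of [12] hold with $\zeta=1$.

**Theorem 4.1.** *Every feasible run on (4.1) satisfies, for all $N$,*

$$X^N\bullet S^N>\|X^0_{12}+S^0_{12}\|^2\prod_{k=0}^{N-1}(1+\kappa_k)^{-2}.$$

*Proof.* Put $E=X_{12}+S_{12}$. By (3.4), $\mathcal R$ has spectrum in $[1/\kappa_k,\kappa_k]$. By (3.3), $\Delta X'_{12}=\Delta X_{12}\in\mathcal U$, $\Delta S'_{12}=\Delta S_{12}\in\mathcal U^\perp$, and $(X^+)'_{12}+(S^+)'_{12}=E^+$. Apply Lemma 2.3 to (3.5) with $\omega=0$. This gives $\|E^+-E\|\le\kappa_k\|E^+\|$, so $\|E\|\le(1+\kappa_k)\|E^+\|$. Now iterate and use (4.2). $\square$

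### 4.2. Regular problems

Let the problem be regular. After a fixed congruence, which we also apply to $X_\nu$ and $S_\nu$, we may assume

$$X^*=\operatorname{diag}(I_p,0),\qquad S^*=\operatorname{diag}(0,I_q).$$

Let $\Pi$ be the orthogonal projector onto $\{Z_{12}:Z\in\mathcal L,\ Z_{22}=0\}$, and define

$$E=\Pi X_{12}+(I-\Pi)S_{12},\qquad d(X,S)=\|X-X^*\|+\|S-S^*\|.$$

In this subsection the implied constants depend only on the problem and on $\zeta$. In particular, they do not depend on the width.

**Lemma 4.2.** *The map $(X,S)\mapsto(E,X_{22},S_{11})$ is an affine bijection from $\mathcal M_\nu$ onto $\mathbb R^{p\times q}\times\mathcal S^q\times\mathcal S^p$. With $w=\|X_{22}\|+\|S_{11}\|+\nu$, every pair in $\mathcal M_\nu$ satisfies*

$$\|(I-\Pi)X_{12}\|+\|\Pi S_{12}\|=O(w),\qquad d(X,S)=O(\|E\|+w).\tag{4.3}$$

*If also $X,S\succeq0$ and $X\bullet S+\nu\le g\le\frac12$, then $w=O(g)$ and $d(X,S)=O(\sqrt g)$.*

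*Proof.* Let $Z\in\mathcal L$ and $W\in\mathcal L^\perp$. If $Z_{22}=0$, then $(I-\Pi)Z_{12}=0$ by definition. If $W_{11}=0$, then $\Pi W_{12}=0$ by orthogonality. By linearity,

$$\|(I-\Pi)Z_{12}\|=O(\|Z_{22}\|),\qquad \|\Pi W_{12}\|=O(\|W_{11}\|).$$

Suppose that $\Pi Z_{12}+(I-\Pi)W_{12}$, $Z_{22}$ and $W_{11}$ all vanish. Then $Z_{12}=W_{12}=0$, so $(X^*+tZ,S^*+tW)$ is optimal for small $t$. Uniqueness gives $Z=W=0$. Both spaces have dimension $n(n+1)/2$, so the map is bijective. Applying these facts to $Z=X-X_\nu$ and $W=S-S_\nu$ proves (4.3).

For $X,S\succeq0$, the left side of (3.1) is at least $(1-\nu)(\operatorname{Tr}X_{22}+\operatorname{Tr}S_{11})$, and the right side is $O(g)$. Thus $w=O(g)$. Moreover,

$$\|X_{12}\|^2\le\|X_{11}\|_2\operatorname{Tr}X_{22}=O((1+d)g),$$

and likewise for $S_{12}$. So (4.3) gives $d=O(\sqrt{(1+d)g})$, whence $d=O(\sqrt g)$. $\square$

**Lemma 4.3.** *There are $c_1,\bar g>0$ such that every step of a run with $\kappa_k\le\kappa$ and $g_k,g_{k+1}\le g\le\bar g$ satisfies*

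$$\|E^k\|\le(1+\kappa)\|E^{k+1}\|+c_1\kappa^2g.$$

*Proof.* By Lemma 4.2, both iterates are within $O(\sqrt g)$ of $(X^*,S^*)$. The first equation of (3.5) can be written as

$$\Gamma=(I+\mathcal R)^{-1}\big[X_{12}-(X_{11}-I)\Gamma\big]-(I+\mathcal R)^{-1}\mathcal R\big[S_{12}+\Gamma(S_{22}-I)\big].$$

Both operators on the right have norm at most one. For small $\bar g$ it follows that

$$\|\Gamma\|\le2(\|X_{12}\|+\|S_{12}\|)=O(\sqrt g).\tag{4.4}$$

We apply Lemma 2.3 to (3.5), with

$$a=\Delta X'_{12},\quad b=\Delta S'_{12},\quad a_0=\Pi\Delta X_{12},\quad b_0=(I-\Pi)\Delta S_{12}.$$

By (3.3), (4.3) and (4.4), we may take $\omega=O(g)$, and

$$x+s+a+b=X^+_{12}+S^+_{12}-(X^+_{11}-I)\Gamma+\Gamma(S^+_{22}-I)=E^++O(g).$$

By (3.4), the spectral hypothesis holds with $\kappa(1+O(\sqrt g))$ in place of $\kappa$. Since $a_0+b_0=E^+-E$ and $\|E^+\|=O(\sqrt g)$, we obtain

$$\|E^+-E\|\le\kappa\|E^+\|+O(\kappa^2g).\qquad\square$$

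### 4.3. Iteration bound

**Theorem 4.4.** *For every regular problem and every $\zeta>0$ there are $c_2,\bar g>0$ with the following property. If a run satisfies $\kappa_k\le\kappa$ for $k<N$ and $g_k\le g\le\bar g$ for $k\le N$, then*

$$d(X^0,S^0)\le c_2(1+\kappa)^N\big(\sqrt{g_N}+\kappa g\big).$$

*Proof.* Put $e_k=\|E^k\|+c_1\kappa g$. Lemma 4.3 says that $e_k\le(1+\kappa)e_{k+1}$. Lemma 4.2 gives $d(X^0,S^0)=O(e_0)$ and $e_N=O(\sqrt{g_N}+\kappa g)$. $\square$

It remains to show that $d$ is typically of order $\sqrt\mu$. For $\mu=\nu\zeta^2$, let

$$\mathcal N(\mu,\tau)=\{(X,S)\in\mathcal M_\nu:\ X,S\succ0,\ \delta(X,S;\mu)\le\tau\}.$$

For $\tau=1/5$ this is the neighborhood of [12].

**Theorem 4.5.** *Fix a regular problem, $\zeta>0$, $\tau\in(0,1)$ and $B\ge1$. There is $c>0$ such that, for all sufficiently small $\mu$ and all $t\in(0,1)$, the following holds for every starting point in $\mathcal N(\mu,\tau)$ outside a subset of relative volume at most $ct^{pq}$.*

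*For every $\kappa\ge1$, every run with $\kappa_k\le\kappa$ for $k<N$, $g_k\le B\mu$ for $k\le N$, and $g_N\le B\mu^2$ satisfies*

$$N\ \ge\ \frac{\log(1/\mu)}{2\log(1+\kappa)}-\log_2\frac ct.$$

*Proof.* We use the coordinates of Lemma 4.2. On $\mathcal N(\mu,\tau)$ we have $\|X_{22}\|+\|S_{11}\|=O(\mu)$. Conversely, consider the set

$$\|E\|\le\epsilon\sqrt\mu,\qquad\|X_{22}-\mu I\|\le\epsilon\mu,\qquad\|S_{11}-\mu I\|\le\epsilon\mu.$$

Let $T=\operatorname{diag}(I_p,\sqrt\mu I_q)$. By (4.3), on this set both $T^{-1}XT^{-1}$ and $TST/\mu$ are within $O(\epsilon+\sqrt\mu)$ of $I$. So the set lies in $\mathcal N(\mu,\tau)$ for a fixed small $\epsilon$ and all small $\mu$. Comparing volumes, the points with $\|E\|\le t\sqrt\mu$ form a fraction $O(t^{pq})$ of $\mathcal N(\mu,\tau)$.

For every other starting point, Theorem 4.4 gives

$$t\sqrt\mu\le\|E^0\|\le d(X^0,S^0)\le c_3(1+\kappa)^{N+1}\mu$$

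with a constant $c_3\ge1$. Take logarithms and use $1+\kappa\ge2$. $\square$

## 5. Sharpness of the bounds

### 5.1. An upper bound for every regular problem

We center repeatedly and then take one long step. This strategy is borrowed from the analysis of the classical directions in [5, 7].

**Lemma 5.1.** *Fix a regular problem, $\kappa>1$ and $B>0$. Let $(X,S)\in\mathcal M_\nu$ be positive definite with width at most $\kappa$. Suppose that $\gamma=X\bullet S$ is sufficiently small and that $\|E\|+\nu\le B\gamma$. Then one full step gives a strictly feasible pair with width at most $\kappa$ and gap $O(\gamma^2)$.*

*Proof.* Take $\nu^+=0$ and $\sqrt\mu=R\gamma^{3/2}$, where $R\ge1$ will be fixed below and $R\sqrt\gamma\le1$. The implied constants may depend on $\kappa$ and $B$, but not on $R$.

By Lemma 4.2 and (4.4), $d(X,S)$ and $\Gamma$ are $O(\gamma)$. The numbers $l,h$ are of exact order $\sqrt\gamma$. By (3.4), the eigenvalues of $P_1^{-1}$ and $P_2$ lie in $[l,h]$, up to factors $1+O(\gamma)$. Rewrite (3.2) as

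$$(X^+-X^*)+P(S^+-S^*)P=\sqrt\mu P+Z,\qquad Z=X-X^*-PS^*P.\tag{5.1}$$

After the shear,

$$\begin{aligned}
Z'_{11}&=X_{11}-I-P_1\Gamma\Gamma^TP_1=O(\gamma),\\
Z'_{12}&=X'_{12}+\Gamma-P_1\Gamma P_2=O(\gamma),\\
Z'_{22}&=P_2(S_{22}-I)P_2-\Gamma^T\Gamma=O(\gamma^2).
\end{aligned}$$

Multiply the sheared equation (5.1) on both sides by $(P')^{-1/2}$. The right side becomes $O(\gamma)$. The two terms on the left become orthogonal, so each is $O(\gamma)$.

Hence the blocks $11,12,22$ of $(X^+-X^*)'$ are $O(\gamma^{1/2})$, $O(\gamma)$, $O(\gamma^{3/2})$. Those of $(S^+-S^*)'$ satisfy the same bounds in reverse order. Undoing the shear shows that $X^+_{12},X^+_{22},S^+_{12},S^+_{11}$ are $O(\gamma)$. Then (4.3) gives $d(X^+,S^+)=O(\gamma)$, and (3.6) yields

$$(X^+)'=\begin{pmatrix}I+O(\gamma)&O(\gamma)\\O(\gamma)&\sqrt\mu P_2+O(\gamma^2)\end{pmatrix},\qquad
(S^+)'=\begin{pmatrix}\sqrt\mu P_1^{-1}+O(\gamma^2)&O(\gamma)\\O(\gamma)&I+O(\gamma)\end{pmatrix}.$$

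The eigenvalues of $\sqrt\mu P_2$ and $\sqrt\mu P_1^{-1}$ are of exact order $R\gamma^2$. So the two matrices lie, in the semidefinite order, within factors $1\pm\epsilon$ of $\operatorname{diag}(I,\sqrt\mu P_2)$ and $\operatorname{diag}(\sqrt\mu P_1^{-1},I)$, where $\epsilon=O(R^{-1/2}+\gamma)$.

For a fixed large $R$ and small $\gamma$, the new pair is therefore positive definite. Its width is at most $\sqrt\kappa(1+O(\epsilon))\le\kappa$, and its gap is $O(R\gamma^2)$. $\square$

**Theorem 5.2.** *Fix a regular problem and $0<\tau\le1/5$, and let $\mu$ be sufficiently small. From every point of $\mathcal N(\mu,\tau)$ there is a run of $N=\lceil\log_4(1/\mu)\rceil+1$ full steps with widths at most $(1+\tau)/(1-\tau)$, with $g_k=O(\mu)$, and with $g_N=O(\mu^2)$.*

*Proof.* First take full steps with $\mu$ and $\nu$ unchanged. Then $D_X\perp D_S$, so $\|D_X\|^2+\|D_S\|^2=\delta^2$. The scaled new iterates are $I-D_S\succ0$ and $I-D_X\succ0$, and their product is $V+D_SD_X$. Schur's eigenvalue inequality gives

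$$\|(V^+)^2-I\|\le\rho:=\delta+\delta^2/2.$$

For $\delta\le1/5$ it follows that

$$\delta^+\le\frac{\rho}{1+\sqrt{1-\rho}}\le\frac{\rho}{2-\rho}\le\frac\delta2(1+2\delta)\le0.7\,\delta.$$

Thus $\delta_j\le2^{-j}\delta_0\exp(2\sum_i\delta_i)\le2^{-j}$. After $N-1$ steps we have $\delta\le\sqrt\mu$.

Now $XS-\mu I=\mu D(V^2-I)D^{-1}$, so by (3.4),

$$\|(XS)_{12}\|\le\mu\|P_1\|_2^{1/2}\,\|V^2-I\|\,\|P_2^{-1}\|_2^{1/2}=O(\sqrt\mu\,\delta)=O(\mu).$$

By Lemma 4.2, $(XS)_{12}=X_{11}S_{12}+X_{12}S_{22}=E+O(\mu)$. Hence $E=O(\mu)$. The gap is of exact order $\mu$, so Lemma 5.1 supplies the last step. $\square$

With $\kappa=(1+\tau)/(1-\tau)$, the leading constants in Theorems 4.5 and 5.2 agree as $\tau\to0$.

**Remark 5.3.** For an LO problem with unique, nonzero and strictly complementary solutions, the proofs of Lemmas 4.2 and 5.1 apply in the space of diagonal matrices. There $E=0$ and $\Gamma=0$, so no centering is needed. Repeating the step of Lemma 5.1 gives local quadratic convergence within any width $\kappa>1$. The lower bound therefore separates SDO from LO.

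### 5.2. The exact trade-off in order 2

Consider (4.1) with $p=q=1$, $\mathcal U=\mathbb R$ and $U_0=0$. Its strictly feasible pairs are

$$X=\begin{pmatrix}1&u\\u&u^2+\xi\end{pmatrix},\qquad S=\begin{pmatrix}\eta&0\\0&1\end{pmatrix},\qquad \xi,\eta>0.$$

**Theorem 5.4.** *Let $\kappa>1$ and $K=\kappa+1/\kappa$. Start from such a pair with $u_0\ne0$ and width at most $\kappa$. Every feasible run of full steps with widths at most $\kappa$ satisfies*

$$X^N\bullet S^N>u_0^2\,\kappa^{-4}K^{-2N}.$$

*For one such run, $K^{2N}X^N\bullet S^N$ has a finite positive limit.*

*Proof.* Here $\mathcal R$ is multiplication by $r=\det P=\sqrt{\xi/\eta}$, and $1/\kappa\le r\le\kappa$. Put $\lambda=\sqrt\mu/P_1$. Equations (3.5) and (3.6) give

$$u^+=\Gamma=\frac u{1+r},\qquad \xi^+=r\lambda,\qquad \eta^+=\lambda-(u^+)^2.$$

The new gap is $(1+r)\lambda$. If $\kappa^+$ is the new width, then

$$K^+:=\kappa^++\frac1{\kappa^+}=\frac{X^+\bullet S^+}{\sqrt{\xi^+\eta^+}}=\frac{(1+r)r^+}{r}.$$

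We obtain the exact identity

$$\frac{u^+}{r^+}=\frac1{K^+}\cdot\frac ur.\tag{5.2}$$

The lower bound follows, because $K^+\le K$ and $X\bullet S>u^2$.

For the second claim, note that $(r^+)^2=r/(1-(u^+)^2/\lambda)$. As $\lambda$ ranges over $((u^+)^2,\infty)$, the number $K^+$ ranges over $(\sqrt r+1/\sqrt r,\infty)$, and this interval contains $K$. Choose $\mu$ at every step so that $K^+=K$.

Then $1/r^+=(1+1/r)/K$, so $r_k\to K-1>1$. Hence $(u^+)^2/\lambda=1-r/(r^+)^2$ has a positive limit. By (5.2), $K^Nu_N$ has a nonzero limit, and the claim follows. $\square$

Consequently, the base $1+\kappa$ in Theorems 4.1 and 4.4 cannot be replaced by a number smaller than $\kappa+1/\kappa$. For Theorem 4.4, apply the bound to late segments of the run just constructed. The ratio of the two bases tends to one both as $\kappa\to1$ and as $\kappa\to\infty$.

### 5.3. A bound without any neighborhood

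A wide neighborhood does not always help. Consider (4.1) with $p=q=2$, $\mathcal U=\mathcal S^2$ and $U_0=0$. For $t>u^2$, the pair

$$X=\begin{pmatrix}I&uI\\uI&tI\end{pmatrix},\qquad S=\begin{pmatrix}tI&uJ\\uJ^T&I\end{pmatrix},\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\tag{5.3}$$

is strictly feasible. For $t=1$ and small $u$ it is arbitrarily close to the starting point of [12].

**Theorem 5.5.** *Every feasible run from a pair (5.3) with $u_0\neq0$ satisfies*

$$X^N\bullet S^N>4^{1-N}u_0^2,$$

*whatever its widths. The rate $1/4$ is attained by full steps of constant width. Full steps with $4^k\mu_k\to0$ always lead to a breakdown.*

*Proof.* Put $\Gamma=\frac u2(I-J)$ and $\rho=(t-u^2/2)^{1/2}$. The shear with this $\Gamma$ gives

$$X'_{12}=S'_{12}=\tfrac u2(I+J),\qquad X'_{22}=S'_{11}=\rho^2I.$$

The matrix $P'=\operatorname{diag}(\rho^{-1}I,\rho I)$ satisfies $P'S'P'=X'$. It is therefore the sheared NT scaling, and $\mathcal R$ is the identity.

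Since $\Delta X_{12}$ is symmetric and $\Delta S_{12}$ is skew-symmetric, (3.5) gives $\Delta X_{12}=-\alpha uI/2$ and $\Delta S_{12}=-\alpha uJ/2$. For a full step, (3.6) and the invariance of the Schur complements give $X^+_{22}=S^+_{11}=\sqrt\mu\rho I$. A damped step gives a convex combination of this point and the current one. So the form (5.3) is preserved, with

$$u^+=(1-\alpha/2)u,\qquad t^+=(1-\alpha)t+\alpha\sqrt{\mu(t-u^2/2)}.$$

The lower bound follows from $X\bullet S=4t>4u^2$.

With $\alpha=1$ we can choose $\mu$ so that $t^+=t/4$. This preserves $u^2/t$, which determines the width.

Finally, for full steps the numbers $y_k=4^kt_k$ satisfy $y_{k+1}\le4(4^k\mu_ky_k)^{1/2}$. In an infinite run with $4^k\mu_k\to0$ this forces $y_k\to0$, which contradicts $y_k>u_0^2$. $\square$

## 6. The standard starting point

The preceding lower bounds exclude exceptional starting points, in particular those on the central path. We now start exactly as in [12]. For $0\le\beta\le1$ and $z=(-\beta,1)^T$, consider

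$$\min\{\tfrac12z^TXz:\ X_{11}=(1+\beta^2)^{-1},\ X\in\mathcal S^2,\ X\succeq0\}.\tag{6.1}$$

Here $X^*$ is the orthogonal projector onto the line through $(1,\beta)^T$, and $S^*=\frac12zz^T$. The problem is regular, (P) and (D) are strictly feasible, and $X^*+S^*\preceq I$.

We take $\zeta=1$, $X^0=S^0=I$ and $\nu_0=1$. We use full steps with $\mu_k=\nu_k$ and $\nu_{k+1}=(1-\theta_k)\nu_k$.

**Theorem 6.1.** *Let $0<\theta_0\le\theta_1\le\dots<1$ have limit $\theta$. Let $\kappa>1$ satisfy $1-\theta<(1+\kappa)^{-2}$, and let $k_0\in\mathbb N$. For all sufficiently small $\beta>0$, the method either breaks down or has $\kappa_k>\kappa$ for some $k\ge k_0$. For $\beta=0$ it never breaks down, and $\kappa_k\to1$.*

*Proof.* Fix $\rho$ with $1-\theta<\rho<(1+\kappa)^{-2}$, so that $\nu_k=O(\rho^k)$. The entries $x=X_{11}$ and $s=S_{22}=(1+\nu)/2$ are determined by $\nu$. They lie in $[\frac12,1]$ and do not increase.

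*Decay of the gap.* Consider an infinite run and put $\gamma=X\bullet S$. Since $X_\nu\succeq X^*$ and $S_\nu\succeq S^*$, equation (3.1) gives

$$X\bullet S^*+X^*\bullet S\le\gamma+2\nu.\tag{6.2}$$

Together with $x,s\le1$, this implies $\operatorname{Tr}(X+S)=O(1+\gamma)$.

The matrices $\Delta X+\theta_k\nu(I-X^*)$ and $\Delta S+\theta_k\nu(I-S^*)$ are orthogonal. Expanding their product and using $X^+,S^+\succ0$ gives $\Delta X\bullet\Delta S\le\nu\operatorname{Tr}(X+S)$. Taking the inner product of (3.2) with $S$ now yields

$$\gamma^+=\sqrt\nu\,P\bullet S+\Delta X\bullet\Delta S\le\sqrt{2\nu\gamma}+O(\nu(1+\gamma))\le\tfrac\rho2\gamma+O(\nu)$$

for large $k$. Hence $\gamma_k=O(\rho^k)$, and (6.2) gives

$$z^TX^kz=O(\rho^k).\tag{6.3}$$

*A scalar recursion.* Let $Y=\operatorname{adj}S$ and $r=\det P$. For $2\times2$ matrices,

$$PZP=\operatorname{Tr}(PZ)P-r\operatorname{adj}Z.$$

Applying this to $S$ and to $\Delta S$ shows that $X+rY$ and $X^+-r\Delta Y$ are both multiples of $P$. Therefore

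$$X^+-aX=r\big(Y^+-(1-a)Y\big),\qquad a=\frac{x^++r(s-s^+)}{x+rs}\in(0,1),\tag{6.4}$$

where $a$ is found from the $(1,1)$ entry. By (3.4), $r\le\kappa_kx/s$. Thus

$$r_k\le2\kappa_k,\qquad a_k\ge\frac{x_{k+1}}{x_k(1+\kappa_k)}.\tag{6.5}$$

Define

$$w_0=-1,\qquad w_{k+1}=a_kw_k-r_k\big(\nu_{k+1}-(1-a_k)\nu_k\big).$$

Since $(Yz)_1=-\beta\nu$, equation (6.4) shows that $(X^kz)_1=\beta w_k$. For fixed $\beta>0$, the Cauchy–Schwarz inequality and (6.3) then give $w_k=O(\rho^{k/2})$. With $\pi_k=a_0\cdots a_{k-1}$, we have

$$\frac{w_k}{\pi_k}=-1-\sum_{j<k}\frac{r_j(\nu_{j+1}-(1-a_j)\nu_j)}{\pi_{j+1}}.\tag{6.6}$$

*The case $\beta=0$.* The iterates are $X=\operatorname{diag}(1,\xi)$ and $S=\operatorname{diag}(\eta,s)$. By (3.6),

$$\eta^+=\sqrt{\nu\eta},\qquad \xi^+=\sqrt{\nu\xi/s}+\frac{\xi(s-s^+)}s=r\eta^++\frac{\xi(s-s^+)}s.$$

So there is no breakdown. The ratio $R=\sqrt{s\xi/\eta}$ satisfies

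$$(R^+)^2=R\,\frac{s^+}s\Big(1+(s-s^+)\sqrt{\xi/(\nu s)}\Big)=R(1+o(1)),$$

because $s-s^+\le\nu$ and $\xi\to0$. Hence $\kappa_k=\max\{R_k,1/R_k\}\to1$.

Put $\phi=\nu/\eta$. Then $\phi_0=1$ and $\phi_{k+1}=(1-\theta_k)\sqrt{\phi_k}$. So $\phi_1<\phi_0$, and by induction $\phi_k$ is nonincreasing. For $\Lambda=w+\phi\xi$ we have $\Lambda_0=0$, and the $(2,2)$ entry of (6.4) gives

$$\Lambda^+-a\Lambda=(\phi^+-\phi)(\xi^+-r\eta^+)=(\phi^+-\phi)\frac{\xi(s-s^+)}s.$$

This is nonpositive, and it is negative at the first step. Consequently

$$\Lambda_k/\pi_k\le\Lambda_1/\pi_1<0\qquad(k\ge1).\tag{6.7}$$

*Conclusion.* Suppose that, for a sequence of positive $\beta\to0$, the run is infinite and $\kappa_k\le\kappa$ for all $k\ge k_0$. Each fixed iterate is continuous in $\beta$ at $0$. So (6.5) gives $r_k=O(1)$ and $\pi_k\ge c(1+\kappa)^{-k}$, uniformly along a tail of the sequence and also at $\beta=0$.

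For each such $\beta>0$ we obtain $w_k/\pi_k\to0$, since $\sqrt\rho(1+\kappa)<1$. The terms in (6.6) are uniformly $O((\rho(1+\kappa))^j)$. By dominated convergence, $w_k/\pi_k\to0$ for $\beta=0$ as well.

For $\beta=0$ we also have $\phi_k\xi_k=O(\rho^k)$ by (6.3). Thus $\Lambda_k/\pi_k\to0$, which contradicts (6.7). $\square$

## 7. Concluding remarks

With free parameters, the direction of [12] converges locally quadratically on regular LO problems. On every regular SDO problem, from most points near a center with small $\mu$, doubling the number of correct digits takes $\Theta(\log(1/\mu))$ steps in a fixed neighborhood, among runs whose error stays $O(\mu)$. The examples show that a wider neighborhood can give almost the whole speed-up that the lower bound permits, and that it can also give none.

Two questions remain open. The first is the best base valid for all regular problems, which lies between $\kappa+1/\kappa$ and $\kappa+1$. The second is whether the bound from the exact starting point $\zeta I$ extends from prescribed nondecreasing updates to arbitrary adaptive ones.
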